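\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\tree}{\mathcal{T}}
\newcommand{\stree}{\mathcal{S}}
\renewcommand{\P}{\mathbf{P}}

\title{Identical sequences and long-branch attraction: a short proof that
partitioned likelihood and summary methods are inconsistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genome-scale datasets contain many loci, but each locus contains few sites.
Roch, Nute and Warnow proved that, for any fixed number of sites per locus,
fully partitioned maximum likelihood can converge to the wrong species tree
under the multi-species coalescent, as can topology-based summary methods.
Their proof expands the distribution of a locus to second order and maximizes
the likelihood on five families of datasets. We give a short proof with no
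expansion and no computation of a maximum likelihood. It rests on the
observation that two taxa with identical sequences can be made siblings at no
cost in likelihood. The same argument covers weighted statistical binning. It
also shows that every four-taxon species tree, whatever its level of incomplete
lineage sorting, misleads these methods for suitable mutation rates.
\end{abstract}

\section*{Introduction}

Species trees are now estimated from thousands of loci, whose genealogies may
disagree with one another. A major source of disagreement is incomplete lineage
sorting (ILS), which is described by the multi-species coalescent (MSC)
\cite{Maddison}. Under this model, fitting a single tree with a single set of
branch lengths to the concatenated loci can be positively misleading
\cite{RochSteel}. Three common approaches give each locus more freedom:
\begin{itemize}
\item fully partitioned maximum likelihood (ML), which fits separate branch
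lengths to each locus;
\item summary methods such as ASTRAL \cite{astral}, which combine separately
estimated gene trees; and
\item weighted statistical binning (WSB) \cite{WSB}, which re-estimates the gene
trees on groups of loci before combining them.
\end{itemize}

Roch, Nute and Warnow \cite{RNW} showed that all three can fail when the number
of loci grows while the number $L$ of sites per locus stays fixed. The cause is
long-branch attraction. For $L=1$ and a single gene tree, the failure of
partitioned ML is classical: the method then coincides with parsimony, by a
theorem of Tuffley and Steel \cite{TuffleySteel}, and Felsenstein's example
\cite{Felsenstein} applies. For general $L$, the only proof we know is that of
\cite{RNW}. It isolates the five most probable families of datasets on a
Felsenstein zone tree, estimates their probabilities, and solves a likelihood
optimization for each family. A separate construction then carries the result
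to species trees with almost no ILS.

Here we prove the same theorems without these computations. Let the true tree be
$ab|cd$, with long branches leading to $a$ and $c$. On almost every locus the
sequences of $b$ and $d$ are identical. On \emph{every} such locus the wrong
topology $ac|bd$ is optimal, whatever the sequences of $a$ and $c$ may be, so
there is no need to sort these loci into families. It remains only to note that
$ac|bd$ sometimes wins strictly, and that the rare loci on which $b$ and $d$
differ have bounded influence.

Several ingredients are not ours. The Felsenstein zone setting, the use of
marginals and edge-disjoint paths to bound likelihoods, and the idea of reaching
the MSC by continuity all appear in \cite{RNW}, and our description of the bins
follows that paper. Removing a duplicate sequence and reattaching it at distance
zero is folklore in phylogenetic practice. Susko and Roger \cite{SuskoRoger} have
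argued that long-branch attraction, especially on partitioned data, arises
because trees that join the long branches have larger effective model spaces;
Lemma~\ref{lem:key}(a) below can be read as an exact instance of their
explanation. Our contribution is to see that the observation about duplicates
replaces the case analysis.

\section*{Multi-locus evolution and main results}

We use the MSC+CFN model, as in \cite{RNW}, on four taxa $a,b,c,d$. A
Cavender--Farris--Neyman (CFN) tree $(\tree,\Lambda)$ is an unrooted binary
topology with edge lengths in $[0,\infty]$. To generate a site, give any one
vertex a uniform state in $\{0,1\}$ and flip the state independently across each
edge, with probability
\[
p(\lambda)=\tfrac12\bigl(1-\mathrm{e}^{-2\lambda}\bigr)\le\tfrac12
\]
on an edge of length $\lambda$. The choice of starting vertex is immaterial, and
a path acts as a single edge whose length is the sum of its edge lengths. A locus
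consists of $L$ independent sites. We write
$\chi=(\chi^a,\chi^b,\chi^c,\chi^d)$ for its four sequences, and call a possible
value $x$ of $\chi$ a \emph{dataset}. The \emph{score} of a topology on $x$ is
\[
M(\tree,x)=\sup_\Lambda\ \P_{\tree,\Lambda}[\chi=x].
\]
By continuity, excluding the lengths $0$ and $\infty$ would not change the score.

A species tree $\stree$ is a rooted binary tree with an additional infinite
branch above the root. Each branch $e$ has a length $\gamma_e>0$, in expected
substitutions per site (finite below the root), and a population parameter
$\theta_e=2N_e\mu_e>0$. Both are proportional to the mutation rate $\mu_e$ of the
branch. One lineage starts from each leaf and moves towards the root, and any two
lineages in branch $e$ coalesce at rate $2/\theta_e$. This yields a gene tree, on
which a locus evolves under the CFN model. The loci $\chi_1,\dots,\chi_m$ are
generated independently in this way.

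Throughout, $L\ge1$ is arbitrary and $\stree$ is \emph{any} species tree with
unrooted topology $ab|cd$. For $\epsilon>0$, let $\stree_\epsilon$ be obtained by
multiplying the mutation rate by $\epsilon$ on every branch except the pendant
branches of $a$ and $c$. On the affected branches, including the one above the
root, $(\gamma_e,\theta_e)$ becomes $(\epsilon\gamma_e,\epsilon\theta_e)$. Each of
the four theorems below implies the theorem with the same number in \cite{RNW},
where only the existence of a bad species tree is asserted.

\paragraph{Partitioned maximum likelihood}
Since each locus has its own branch lengths, a fully partitioned ML topology is
one that maximizes $\prod_{j=1}^m M(\tree,\chi_j)$. The following is the main
theorem.

\begin{thm}[Partitioned ML is positively misleading]\label{thm:part}
Let the loci be generated on $\stree_\epsilon$ with $\epsilon$ small enough.
Almost surely, for all large $m$, the unique fully partitioned ML topology is the
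incorrect topology $ac|bd$. In particular, this holds with probability tending to
$1$ as $m\to\infty$.
\end{thm}

\paragraph{Topology-based summary methods}
The \emph{ML gene tree} of a dataset is a topology of highest score, with ties
broken uniformly and independently. Following \cite{RNW}, a summary method is
\emph{reasonable} if on four taxa, with probability tending to $1$ as the number
of input trees grows, it returns a most frequent input topology, chosen uniformly
if there are several.

\begin{thm}[Summary methods are positively misleading]\label{thm:sum}
Let the loci be generated on $\stree_\epsilon$ with $\epsilon$ small enough. Any
reasonable summary method applied to the ML gene trees returns $ac|bd$ with
probability tending to $1$.
\end{thm}

\paragraph{Weighted statistical binning}
We use the pipeline as it is analyzed in \cite{RNW}. The \emph{support} of a
topology at a locus is the probability that it is the ML gene tree of $L$ sites
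resampled from the locus with replacement. Given a threshold $B<1$, call a locus
\emph{strong} if its ML gene tree has support greater than $B$. Two loci
\emph{conflict} if both are strong and their ML gene trees differ. WSB divides
the loci into as few conflict-free bins as possible and, subject to this, makes
the bin sizes as equal as possible. It then passes the fully partitioned ML
topology of each bin to the summary method, once for each locus in the bin. The
variant WSB* begins by discarding the loci that are not strong.

\begin{thm}[WSB is inconsistent]\label{thm:wsb}
Let $L=1$ and $1/3\le B<1$. For $\epsilon$ small enough, WSB followed by a
reasonable summary method is not statistically consistent on $\stree_\epsilon$.
\end{thm}

\begin{thm}[WSB* is positively misleading]\label{thm:wsbstar}
Let $1/3\le B\le3/4$, and let the loci be generated on $\stree_\epsilon$ with
$\epsilon$ small enough. WSB* followed by a reasonable summary method returns
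$ac|bd$ with probability tending to $1$.
\end{thm}

\noindent Theorem~4 of \cite{RNW} requires only one threshold $B<1$. Our range
contains the thresholds of 50\% and 75\% used in \cite{WSB}, and a remark at the
end of the Appendix extends it to $1/3\le B<1$.

\section*{Theoretical framework}

\paragraph{Setting}
Write $\tree^0=ab|cd$, $\tree^1=ad|bc$ and $\tree^*=ac|bd$. We call a dataset $x$
\[
\text{\emph{matched} if }\ x^b=x^d,
\qquad
\text{\emph{decisive} if }\ x^a=x^c\ne x^b=x^d .
\]
These relations are between whole sequences, so $\ne$ means a difference in at
least one site. Decisive datasets are matched. We use only two features of the
distribution of a locus:
\[
w=\P[\chi\text{ is decisive}],
\qquad
\delta=\P[\chi\text{ is not matched}].
\]

\paragraph{Basic claims}
The first claim makes no assumption about how the data arose.

\begin{claim}[A criterion for attraction]\label{claim:crit}
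Suppose that the loci are independent and identically distributed, with
\begin{equation}\label{eq:crit}
w>4L\delta .
\end{equation}
Then almost surely, for all large $m$, the topology $\tree^*$ is
\begin{enumerate}
\item[(a)] the unique fully partitioned ML topology;
\item[(b)] the unique most frequent ML gene tree;
\item[(c)] the unique most frequent tree passed on by WSB*, if $1/3\le B\le3/4$.
The number of trees passed on tends to infinity.
\end{enumerate}
\end{claim}

\begin{claim}[Lowering the mutation rates]\label{claim:msc}
On $\stree_\epsilon$, as $\epsilon\to0$, we have $\delta\to0$ and $w\to w_0$ for
some $w_0>0$. If $L=1$, then $w_0<1/4$.
\end{claim}

\noindent By Claim~\ref{claim:msc}, inequality \eqref{eq:crit} holds for small
$\epsilon$. Parts (a), (b) and (c) of Claim~\ref{claim:crit} then give
Theorems~\ref{thm:part}, \ref{thm:sum} and~\ref{thm:wsbstar}, respectively.

\paragraph{Analysis of the likelihood}
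The next lemma contains everything we need to know about scores.

\begin{lem}[Identical sequences attract]\label{lem:key}
\hfill
\begin{enumerate}
\item[(a)] If $x$ is matched, then
$M(\tree^*,x)\ge M(\tree^0,x)=M(\tree^1,x)$.
\item[(b)] If $x$ is decisive, then $M(\tree^*,x)\ge 2M(\tree^0,x)$.
\item[(c)] For all $x$ and $\tree$, we have $2^{-4L}\le M(\tree,x)\le1$.
\end{enumerate}
\end{lem}

\noindent Thus, against either rival, $\tree^*$ loses no log-likelihood on a
matched locus, gains at least one bit on a decisive locus, and loses at most $4L$
bits on an unmatched locus. This explains \eqref{eq:crit}. The lemma and both
claims are proved in Appendix~\ref{app:main}, and Theorem~\ref{thm:wsb} is
deduced from them in Appendix~\ref{app:wsb}.

\section*{Discussion}

Changing mutation rates does not change the distribution of gene tree topologies.
The theorems therefore hold at every level of ILS and for both rooted shapes on
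four taxa. The two long branches may also have any positive lengths.

As in \cite{RNW}, the failure persists when all loci share one gene tree. The
tree used there has topology $\tree^0$, with flip probability $\rho$ on the
pendant edges of $a$ and $c$ and $\rho^3$ on the other three edges. A union bound
gives $\delta\le3L\rho^3$. A locus is decisive if both long edges flip at one
site and no other flip occurs, so $w\ge L\rho^2(1-5L\rho)$. Hence
\eqref{eq:crit} holds for $0<\rho<1/(17L)$, and Claim~\ref{claim:crit} applies to
that tree throughout this explicit range.

The proof depends little on the number of states. In the symmetric $r$-state
model, which is the Jukes--Cantor model when $r=4$, flips become independent
increments modulo $r$. The constants $2$ and $2^{-4L}$ in Lemma~\ref{lem:key}
become $r/(r-1)$ and $r^{-4L}$. This changes only the constant in
\eqref{eq:crit}, so Theorems~\ref{thm:part}, \ref{thm:sum}
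and~\ref{thm:wsbstar} hold for that model too.

\section*{Conclusion}

On short loci, two slowly evolving taxa usually have identical sequences, and a
method that fits each locus separately loses nothing by joining them. This fact
suffices to prove the inconsistency theorems of Roch, Nute and Warnow. Like
theirs, our examples rely on unequal mutation rates across lineages, and they do
not address what happens under a molecular clock.

\appendix

\section{WSB with one site per locus}\label{app:wsb}

The idea, due to \cite{RNW}, is that uninformative loci level the bins.

\begin{proof}[Proof of Theorem~\ref{thm:wsb}]
When $L=1$, every resample of a locus is the locus itself. We apply
Lemma~\ref{lem:key} with the taxa relabeled as needed. If the site splits the taxa
two against two, then the corresponding topology is the unique optimum and has
support $1$, so the locus is strong. Otherwise three taxa agree, and every
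topology has a pair of siblings with the same state. By Lemma~\ref{lem:key}(a) the
three topologies then tie. Each has support $1/3$, and the locus is not strong.

Each of the three splits has positive probability, because the pendant edges of
the gene tree have positive length. The split $ac|bd$ has probability $w$, and
the other two have probability at most $\delta$. By Claim~\ref{claim:msc}, all
three probabilities are below $1/3$ for small $\epsilon$. Almost surely, for all
large $m$, each split therefore occurs, and occurs at fewer than $m/3$ loci.

There are then exactly three bins, one for each split. The tied loci may go in
any bin, so when $3$ divides $m$ every bin has size $m/3$. The tied loci do not
affect partitioned ML, so each bin returns its own split. The summary method thus
receives the three topologies equally often, and along multiples of $3$ its
probability of returning $ab|cd$ tends to $1/3$.
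\end{proof}

\section{Proofs of the main results}\label{app:main}

Theorem~\ref{thm:part} uses only the first two subsections below and the last.

\subsection*{Key lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
(a) Exchanging the labels $b$ and $d$ fixes $x$ and exchanges $\tree^0$ with
$\tree^1$, so these two topologies have the same score.

Now take any lengths $\Lambda$ on $\tree^0$. Delete $d$ and its pendant edge,
leaving a three-leaf tree on $a,b,c$. Replace the leaf $b$ by two siblings $b$ and
$d$, attached by edges of length zero. The result is a tree
$(\tree^*,\Lambda^*)$ on which $(\chi^a,\chi^b,\chi^c)$ has the same law as before
and $\chi^d$ always equals $\chi^b$. Since $x^d=x^b$,
\[
\P_{\tree^0,\Lambda}[\chi=x]
\le\P_{\tree^0,\Lambda}\bigl[(\chi^a,\chi^b,\chi^c)=(x^a,x^b,x^c)\bigr]
=\P_{\tree^*,\Lambda^*}[\chi=x].
\]
The right side is at most $M(\tree^*,x)$. Take the supremum over $\Lambda$.

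(b) Take any lengths $\Lambda$ on $\tree^0$, and fix a site $i$ at which $x^c$ and
$x^d$ differ. The event that $c$ and $d$ differ at site $i$ has probability at
most $1/2$ and depends only on the flips along the path from $c$ to $d$. That path
shares no edge with the path from $a$ to $b$, so the event is independent of
$(\chi^a,\chi^b)$. Hence
\[
\P_{\tree^0,\Lambda}[\chi=x]
\le\tfrac12\,\P_{\tree^0,\Lambda}\bigl[(\chi^a,\chi^b)=(x^a,x^b)\bigr].
\]
On $\tree^*$, give the four pendant edges length zero, and let the middle edge be
as long as the path from $a$ to $b$ in $(\tree^0,\Lambda)$. Then
$(\chi^a,\chi^b)$ keeps its law, while $\chi^c=\chi^a$ and $\chi^d=\chi^b$ always.
Since $x^c=x^a$ and $x^d=x^b$, the right side above is half the probability of $x$
on this tree, and so is at most $\frac12M(\tree^*,x)$.

(c) Scores are at most $1$. With all lengths infinite, the $2^{4L}$ datasets are
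equally likely.
\end{proof}

\subsection*{Partitioned ML}

\begin{proof}[Proof of Claim~\ref{claim:crit}(a)]
Among the first $m$ loci, let $W_m$ be the number that are decisive and $D_m$ the
number that are not matched. For $\tree\in\{\tree^0,\tree^1\}$,
Lemma~\ref{lem:key} gives
\[
\prod_{j=1}^m\frac{M(\tree^*,\chi_j)}{M(\tree,\chi_j)}\ \ge\ 2^{\,W_m-4LD_m}.
\]
By the strong law of large numbers, $(W_m-4LD_m)/m\to w-4L\delta>0$ almost surely.
Both products therefore exceed $1$ for all large $m$.
\end{proof}

\subsection*{Reasonable summary methods}

\begin{proof}[Proof of Claim~\ref{claim:crit}(b)]
By Lemma~\ref{lem:key}, on a matched dataset either $\tree^*$ is the unique
optimum or all three topologies tie, and on a decisive dataset $\tree^*$ is the
unique optimum. So the ML gene tree $\hat\tree$ of a locus satisfies
\[
\P[\hat\tree=\tree^*]-\P[\hat\tree=\tree]\ \ge\ w-\delta\ >\ 0
\qquad\text{for }\tree\in\{\tree^0,\tree^1\}.
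\]
The ML gene trees are independent and identically distributed, and the strong law
completes the proof.
\end{proof}

\subsection*{WSB* pipeline}

\begin{proof}[Proof of Claim~\ref{claim:crit}(c)]
Every resample of a matched locus is matched. At such a locus, $\tree^0$ and
$\tree^1$ therefore each have support at most $1/3\le B$. Hence a matched locus
that is strong has ML gene tree $\tree^*$.

At a decisive locus, fix a site where $a$ and $b$ differ. A resample containing
this site is decisive, and any other resample is still matched. So the support of
$\tree^*$ is at least
\[
1-\frac23\Bigl(1-\frac1L\Bigr)^L>1-\frac{2}{3\mathrm{e}}>\frac34\ge B,
\]
and every decisive locus is strong.

Two strong loci conflict exactly when their ML gene trees differ, so WSB* forms
one bin for each topology occurring among them. The bin for $\tree^*$ contains all
$W_m$ decisive loci. If $W_m>0$ it returns $\tree^*$, which is optimal on each of
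its loci and uniquely optimal on the decisive ones. The other bins contain only
unmatched loci, at most $D_m$ in total. Finally, $(W_m-D_m)/m\to w-\delta>0$
almost surely.
\end{proof}

\subsection*{Application to the MSC+CFN model}

\begin{proof}[Proof of Claim~\ref{claim:msc}]
Draw a gene tree $G$ on $\stree$. Its total length is almost surely finite. A
pendant branch of $\stree$ carries a single lineage, so the parts of $G$ inside
the pendant branches of $a$ and $c$ are two segments, of lengths $\gamma_a$ and
$\gamma_c$, ending at those leaves. Let $G_\epsilon$ be obtained by multiplying
all lengths outside these two segments by $\epsilon$. Multiplying
$(\gamma_e,\theta_e)$ by $\epsilon$ simply rescales time in branch $e$, so
$G_\epsilon$ has the law of a gene tree on $\stree_\epsilon$.

Given $G$, the probability of each dataset on $G_\epsilon$ is continuous in
$\epsilon\ge0$. At $\epsilon=0$ it does not depend on $G$: at each site, $b$ and
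$d$ share a uniform state, from which $a$ and $c$ differ independently with
probabilities $p_a=p(\gamma_a)$ and $p_c=p(\gamma_c)$, both in $(0,1/2)$. By
bounded convergence, the law of a locus on $\stree_\epsilon$ tends to this law.

Under the limiting law every locus is matched, so $\delta\to0$. A locus is
decisive exactly when $a$ and $c$ flip on the same nonempty set of sites. Taking
this set to be all sites gives $w_0\ge(p_ap_c)^L>0$. If $L=1$ there is no other
choice, and $w_0=p_ap_c<1/4$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:part}--\ref{thm:wsbstar}.

\paragraph{Higher thresholds}
Theorem~\ref{thm:wsbstar} also holds for $3/4<B<1$. In the proof of
Claim~\ref{claim:crit}(c), count only those decisive loci at which $a$ and $b$
differ at every site. All their resamples are decisive, so they have support $1$.
Their probability tends to $(p_ap_c)^L$ and hence exceeds $\delta$ for small
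$\epsilon$, which is all that the argument needs.

\end{document}
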